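\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newenvironment{Proof}{\removelastskip\par\medskip
\noindent{\em Proof.} \rm}{\penalty-20\null\hfill$\square$\par\medbreak}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}[prop]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\allowdisplaybreaks

\title{Selling at the ultimate maximum under regime switching:
take-profit rules attain 95\% of the optimal expected price ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-1cm}

\begin{abstract}
We study the two classical problems of selling a stock at its ultimate maximum
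over a finite horizon, when the price is a geometric Brownian motion modulated by
an independent, observed, finite Markov chain. For the maximization of the expected
ratio of the selling price to the maximum, we prove that there is always a
take-profit rule, which sells when the drawdown is below a level depending on time
and regime, that attains the fraction $(9-3\sqrt3)/4>0.95$ of the optimum. This
holds for any number of regimes, any coefficients and any horizon, and follows from
a sharp inequality valid for all positive c\`adl\`ag prices. The constant is best
possible for take-profit rules that sell whenever selling is optimal, and no
take-profit rule can be guaranteed more than $0.976$. For the minimization of the
inverse ratio, trailing stops can be arbitrarily bad, whereas filling the gaps of the
stopping set costs at most a factor $2$, which is sharp. No exact description of the
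shape is possible in general: in both problems, given enough regimes, the stopping
set can separate any two disjoint compact sets of times before maturity and
nontrivial drawdowns.
\end{abstract}

\section{Introduction}

In a regime-switching model, a notion that goes back to Hamilton~\cite{hamilton},
the drift and the volatility of an asset are read from the state of a Markov chain.
The literature on selling such an asset is centered on threshold rules, see e.g.
Guo and Zhang~\cite{guozhang} and Eloe et al.~\cite{eloe} for discounted rewards.

\medskip

The problem of stopping near an ultimate maximum was initiated by Graversen, Peskir
and Shiryaev~\cite{gps}. For a price $Y$ with maximum $M$ on $[0,T]$, two criteria
are in use,
\[
 \sup_{\tau}E\left[\frac{Y_\tau}{M}\right]
 \qquad\mbox{and}\qquad
 \inf_{\tau}E\left[\frac{M}{Y_\tau}\right],
\]
which we call the \emph{ratio problem} and the \emph{regret problem}. For geometric
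Brownian motion the ratio problem was posed by Shiryaev, Xu and Zhou~\cite{sxz}, and
both problems were solved by du Toit and Peskir~\cite{dutoit}, see also Dai et
al.~\cite{dai} and Allaart~\cite{allaart}. Recently Mijatovi\'c, Pistorius and
Mata~\cite{mpm} treated spectrally negative L\'evy processes up to an exponential
default time, assuming a completely monotone jump density in the ratio problem. In
their solution the ratio problem calls for a \emph{take-profit rule}, which sells
when the price is close to its running maximum, and the regret problem calls for a
\emph{trailing stop}, which sells when it is far below. Selling at once and holding
to the end are degenerate cases of both.

\medskip

Liu and Privault~\cite{lp} carried the regret problem over to regime switching. They
describe the optimal rule as a trailing stop whose level depends on the regime, and
note that their Volterra equation for this level involves the unknown value function.
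In~\cite{lp2} they compute the level by a recursive algorithm, also for drifts of
mixed signs. To our knowledge the ratio problem has not been treated under regime
switching. The question behind these works is whether a threshold on the drawdown
remains the right way to sell once the model has no closed form. We answer it for
both criteria, with no restriction on the number of regimes, the generator, the
drifts, the volatilities or the horizon.

\medskip

The main result is Theorem~\ref{main}. It states that in every such model one
take-profit rule attains, from every initial state, at least the fraction
\begin{equation}\label{lambda}
 \frac1\lambda=\frac{9-3\sqrt3}{4}=0.9509\ldots,
 \qquad\mbox{where}\quad
 \lambda:=\frac23\left(1+\frac1{\sqrt3}\right),
\end{equation}
of the optimal value of the ratio problem. It rests on Proposition~\ref{ineq}, which
holds for every positive c\`adl\`ag price: the efficiency of an immediate sale is a
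nonincreasing function of the drawdown up to the factor $\lambda$. The proof absorbs
the unknown maximum into a change of measure, and then dominates the price by its
Snell envelope. In Proposition~\ref{logconcave} we obtain the fraction $1/2$ for all
rewards that are log-concave in the logarithmic drawdown. These guarantees are in
the spirit of the threshold prophet inequality of Samuel-Cahn~\cite{samuelcahn}, but
our benchmark is the optimal stopping rule and no independence is used.

\medskip

The regret problem behaves differently. By Theorem~\ref{sharp} the optimal regret can
be arbitrarily close to $1$ while every trailing stop has arbitrarily large regret.
A second threshold repairs this: Theorem~\ref{band} shows that the relative depths of
all gaps in the stopping set add up to at most $1$, so that selling on a single band
of drawdowns costs at most a factor $2$.

\medskip

In Theorem~\ref{sharp} we also show that $\lambda$ and $2$ are best possible for
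take-profit rules and bands that contain the optimal stopping set. Over all
take-profit rules the best universal guarantee lies between $1/\lambda$ and
$1/\sqrt\lambda=0.9751\ldots$, and we do not determine its exact value. Our
thresholds are defined from the optimal stopping set, so the theorems bound the loss
of a class of rules and do not give a formula for the thresholds.

\medskip

Finally, Theorem~\ref{universal} explains why the general statements have to be
approximate. In both problems the stopping set of one regime can be prescribed on any
two disjoint compact subsets of $[0,T)\times(1,\infty)$. In particular,
Proposition~3.2 of \cite{lp} does not hold for general drifts, cf. Remark~\ref{gap}.
Our examples use many regimes, drifts of both signs and small volatilities. A
disconnected continuation region was found by Assing and Zhao~\cite{assing} for
American puts in a different switching model.

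\medskip

Section~\ref{s2} sets up the two problems and the classes of rules. The guarantees
are proved in Section~\ref{s3}. In Section~\ref{s4} we approximate finite scenario
trees by regime-switching models, and in Section~\ref{s5} we use this to prove
sharpness and to construct stopping sets.

\section{Problem formulation}\label{s2}

By a \emph{model} we mean a Markov chain $(\beta_t)_{t\ge0}$ on
$\M=\{1,\ldots,m\}$, functions $\mu:\M\to\mathbb R$ and $\sigma:\M\to(0,\infty)$, and
the price
\begin{equation}\label{sde}
 dY_t=\mu(\beta_t)Y_t\,dt+\sigma(\beta_t)Y_t\,dB_t,\qquad Y_0=1,
\end{equation}
where $B$ is a Brownian motion independent of $\beta$. Stopping times refer to the
augmented filtration $(\F_t)$ of $(B,\beta)$, and $E_j$ denotes expectation given
$\beta_0=j$. We write $\hat Y_u:=\max_{r\le u}Y_r$. The drawdown started at $x\ge1$
is $X^x_u:=(x\vee\hat Y_u)/Y_u$.

Fix $T>0$. The sign $+$ will refer to the ratio problem, and the sign $-$ to the
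regret problem. By time homogeneity, a seller who is at time $t$ in regime $j$ with
drawdown $x$, and who waits for a further time $\tau\le T-t$, obtains
\[
 J^\pm(t,x,j;\tau):=
 E_j\left[\left(\frac{Y_\tau}{x\vee\hat Y_{T-t}}\right)^{\pm1}\right].
\]
We let
\[
 V^+:=\sup_{\tau\le T-t}J^+,\qquad V^-:=\inf_{\tau\le T-t}J^-,\qquad
 G^\pm(t,x,j):=J^\pm(t,x,j;0),
\]
so that $V^-$ and $G^-$ are the functions $V$ and $G$ of \cite{lp}. The efficiency of
an immediate sale is $R^+:=G^+/V^+$, resp. $R^-:=V^-/G^-$, and it belongs to $(0,1]$.
By Lemma~\ref{basic} below, $R^\pm$ extends continuously to the compact space
$\mathcal E:=[0,T]\times[1,\infty]\times\M$. The stopping sets are
\[
 D^\pm:=\{(t,x,j)\in\mathcal E\ :\ R^\pm(t,x,j)=1\}.
\]

A Borel \emph{selling set} $A\subset\mathcal E$ defines the rule
\[
 \tau_A:=\inf\{u\ge0\ :\ (t+u,X^x_u,\beta_u)\in A\}\wedge(T-t).
\]
We call it a \emph{take-profit rule} if $A=\{x\le b(t,j)\}$, a \emph{trailing stop}
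if $A=\{x\ge b(t,j)\}$, and a \emph{band rule} if
$A=\{b_1(t,j)\le x\le b_2(t,j)\}$, for Borel functions with values in $[0,\infty]$.
The \emph{guarantee} of a rule is the infimum, over all initial states $(t,x,j)$ with
$x<\infty$, of $J^+(t,x,j;\tau_A)/V^+(t,x,j)$ in the ratio problem, and of
$V^-(t,x,j)/J^-(t,x,j;\tau_A)$ in the regret problem.

The next lemma shows that the losses caused by selling too early do not accumulate
over time.

\begin{lemma}\label{basic}
The functions $R^\pm$ extend continuously to $\mathcal E$. If $A\subset\mathcal E$ is
closed, contains $D^\pm$, and $R^\pm\ge\gamma$ on $A$, then the guarantee of $\tau_A$
is at least $\gamma$.
\end{lemma}

\begin{Proof}
For $s=T-t$ and any stopping time $\tau$ we have
\[
 x^{\pm1}J^\pm(t,x,j;\tau\wedge s)
 =E_j\left[\left(\frac{Y_{\tau\wedge s}}{1\vee x^{-1}\hat Y_s}\right)^{\pm1}\right].
\]
The integrand is continuous in $(s,1/x)\in[0,T]\times[0,1]$, with a random modulus
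that does not depend on $\tau$. It lies between $1/\zeta$ and $\zeta$, where
$\zeta:=\max_{[0,T]}Y/\min_{[0,T]}Y$ is integrable. Hence $x^{\pm1}V^\pm$ and
$x^{\pm1}G^\pm$ extend to positive continuous functions on $\mathcal E$.

Write $G_u$ and $V_u$ for the values of $G^\pm$ and $V^\pm$ at $(t+u,X^x_u,\beta_u)$.
The strong Markov property gives $J^\pm(t,x,j;\tau)=E_j[G_\tau]$, as in Lemma~2.2 of
\cite{lp}. Since $G^\pm$ and $V^\pm$ are continuous and $\sup_uG_u$ is integrable,
the process $\pm V_u$ is a supermartingale and $\tau_{D^\pm}$ is optimal, see
\cite[Section~2 and Corollary~2.9]{peskir}. As $A$ is closed, the state at time
$\tau_A$ belongs to $A$, and $\tau_A\le\tau_{D^\pm}$. In the ratio problem this gives
\[
 E_j[G_{\tau_A}]\ge\gamma E_j[V_{\tau_A}]\ge\gamma E_j[V_{\tau_{D^+}}]
 =\gamma E_j[G_{\tau_{D^+}}]=\gamma V^+(t,x,j).
\]
In the regret problem the inequalities are reversed and $\gamma$ is replaced by
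$1/\gamma$.
\end{Proof}

\section{Stopping sets and nearly optimal boundary functions}\label{s3}

We start with the ratio problem. Define the boundary function
\[
 b^+(t,j):=\max\{y\in[1,\infty]\ :\ (t,y,j)\in D^+\},
\]
with $b^+(t,j):=0$ when this set is empty.

\begin{theorem}\label{main}
In every model \eqref{sde} and for every horizon $T$, the take-profit rule with
selling set $A=\{x\le b^+(t,j)\}$ satisfies
\[
 J^+(t,x,j;\tau_A)\ \ge\ \frac{9-3\sqrt3}{4}\,V^+(t,x,j),
 \qquad t\in[0,T],\ x\ge1,\ j\in\M.
\]
\end{theorem}

\begin{Proof}
The set $A$ contains $D^+$, and it is closed because $D^+$ is compact. Let
$(t,x,j)\in A$ and $y=b^+(t,j)$. We apply Proposition~\ref{ineq} below to
$(Y_u)_{u\le T-t}$ started in regime $j$, for which $v=1/R^+(t,\cdot,j)$. Since
$v(y)=1$ we obtain $R^+(t,x,j)\ge1/\lambda$, and we conclude by Lemma~\ref{basic}.
\end{Proof}

In the next three statements $Y$ is not assumed to solve \eqref{sde}. We work on any
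filtered probability space satisfying the usual conditions, with $\F_0$ trivial.
Stopping times take values in $[0,T]$, and $M:=\sup_{[0,T]}Y$.

\begin{prop}\label{ineq}
Let $Y$ be a strictly positive, adapted, c\`adl\`ag process with $Y_0=1$. For
$x\in[1,\infty]$ let
\[
 w_x:=1\wedge\frac xM,\qquad v(x):=\sup_\tau\frac{E[Y_\tau w_x]}{E[w_x]}.
\]
Then, with $\lambda$ given by \eqref{lambda}, we have
\begin{equation}\label{mainineq}
 v(x)\le\lambda\,v(y),\qquad 1\le x\le y\le\infty.
\end{equation}
\end{prop}

\begin{Proof}
We may assume that $x<y$ and $v(y)<\infty$. Let $\tilde P$ be the equivalent
probability with density $w_y/E[w_y]$, so that $v(y)=\sup_\tau\tilde E[Y_\tau]$. The
Snell envelope $Z$ of $Y/v(y)$ under $\tilde P$ is a c\`adl\`ag
$\tilde P$-supermartingale with $Z\ge Y/v(y)$ and $Z_0=1$, see
\cite[Appendix~D]{ks}. We note that
\[
 \frac{w_x}{w_y}=\frac{x}{(M\vee x)\wedge y}.
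\]
Lemma~\ref{key} below, applied under $\tilde P$ to $Y/v(y)$ with $a=x/v(y)$ and
$a'=y/v(y)$, therefore gives
$\tilde E[(Y_\tau/v(y)-\lambda)w_x/w_y]\le0$. This reads
$E[Y_\tau w_x]\le\lambda v(y)E[w_x]$.
\end{Proof}

The case $y=\infty$ of \eqref{mainineq} states that
$v(x)\le\lambda\sup_\tau E[Y_\tau]$. Thus, for any positive supermartingale price and
any initial drawdown, an immediate sale attains the fraction $1/\lambda$ of the
optimum. This is a model-free form of the advice to sell bad stocks
in~\cite{dutoit}.

It remains to prove the lemma on which Proposition~\ref{ineq} relies. The test
process $H(S_t)(Z_t-1)$ below is affine in $Z$ with coefficients depending on a
running maximum, as in Az\'ema and Yor~\cite{ay}.

\begin{lemma}\label{key}
Let $Y\ge0$ be adapted and c\`adl\`ag, and assume that $Y\le Z$ for a c\`adl\`ag
supermartingale $Z$ with $Z_0=1$. For $0<a<a'\le\infty$ let
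$\psi(z):=1/((z\vee a)\wedge a')$. Then for every stopping time $\tau$ we have
\[
 E[(Y_\tau-\lambda)\psi(M)]\le0.
\]
\end{lemma}

\begin{Proof}
On $\{M<1\}$ we have $Y_\tau-\lambda<0$, so the expectation can only increase if
$\psi$ is lowered on $[0,1)$. If $a'\le1$ we replace $\psi$ by the constant $1/a'$
and use $E[Y_\tau]\le1$. Otherwise we replace $a$ by $a\vee1$. Hence we may assume
that $a\ge1$.

Let $\epsilon:=\lambda-1$, which satisfies
\begin{equation}\label{quad}
 27\epsilon^2+18\epsilon=1.
\end{equation}
For finite $s\in[a,a']$ we define
\[
 \kappa(s):=\frac12\left(\frac1{s^2}-\frac1{a'^2}\right),\qquad
 n(s):=\frac1s-\kappa(s),\qquad
 H(s):=\left(\sqrt{n(s)}+\sqrt{\epsilon\kappa(s)}\right)^2.
\]
Since $s\ge1$ we have $n(s)>0$ and $n'(s)=s^{-3}-s^{-2}\le0$. Thus $H$ is continuous
and nonincreasing, with limit $1/a'$ at $a'$. We let
$S_t:=(a\vee\sup_{u\le t}Y_u)\wedge a'$ and $\Psi:=E[\psi(M)\mid\F_\tau]$, and we
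proceed in three steps.

\smallskip\noindent
$(i)$ We show that
\begin{equation}\label{step1}
 E[H(S_\tau)(Z_\tau-1)]\le0.
\end{equation}
For $z\in(a,a')$ let $T_z:=\inf\{t:Y_t>z\}$. On $\{S_\tau\le z\}$ we have
$T_z\ge\tau$. On $\{S_\tau>z\}$ we have $T_z\le\tau$ and $Z_{T_z}\ge z\ge1$.
Therefore
\[
 (Z_\tau-1)\one_{\{S_\tau\le z\}}\le Z_{\tau\wedge T_z}-1,
\]
and the right hand side has nonpositive expectation. Since $E[Z_\tau]\le1$ and
$H(s)=1/a'+\int_a^{a'}\one_{\{s\le z\}}\,|dH(z)|$, we obtain \eqref{step1}.

\smallskip\noindent
$(ii)$ We have
\[
 \psi(M)=\frac1{S_\tau}-\int_{S_\tau}^{a'}\one_{\{M>z\}}\frac{dz}{z^2}.
\]
For $S_\tau<z<a'$ the event $\{M>z\}$ implies $\sup_{u\ge\tau}Z_u>z$. By the maximal
inequality for nonnegative supermartingales, its conditional probability given
$\F_\tau$ is at most $Z_\tau/z$. Hence
\begin{equation}\label{step2}
 \frac1{S_\tau}-\kappa(S_\tau)Z_\tau\ \le\ \Psi\ \le\ \frac1{S_\tau}.
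\end{equation}

\smallskip\noindent
$(iii)$ We show that
\begin{equation}\label{step3}
 (Y_\tau-\lambda)\Psi\le H(S_\tau)(Z_\tau-1),
\end{equation}
which proves the lemma by \eqref{step1}. Write $s=S_\tau$. If $Y_\tau\le\lambda$ and
$Z_\tau\ge1$, then \eqref{step3} is clear from the signs. If $Z_\tau=1-u<1$, then
$\lambda-Y_\tau\ge\epsilon+u$, and \eqref{step2} gives
\begin{align*}
 (\lambda-Y_\tau)\Psi&\ge(\epsilon+u)(n(s)+\kappa(s)u)\\
 &=uH(s)+\left(\sqrt{\epsilon n(s)}-u\sqrt{\kappa(s)}\right)^2\ \ge\ uH(s),
\end{align*}
which is \eqref{step3}.

There remains the case $Y_\tau>\lambda$. As $Z_\tau\ge Y_\tau$ and $\Psi\le1/s$, it
suffices to show that $sH(s)\ge(Y_\tau-\lambda)/(Y_\tau-1)$. This holds if $s=a'$,
since then $sH(s)=1$. Otherwise $Y_\tau\le s$, and it suffices to show that
\begin{equation}\label{success}
 sH(s)\ge\frac{s-\lambda}{s-1},\qquad s>\lambda.
\end{equation}
We have $\sqrt{sH(s)}=\sqrt{1-k}+\sqrt{\epsilon k}$ with
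$k=s\kappa(s)\in[0,1/(2s)]$. This expression is concave in $k$ and equals $1$ at
$k=0$, so we only need to check \eqref{success} for $k=1/(2s)$. With
$q:=\sqrt{2s-1}>1$ it then reads
\[
 \frac{(q+\sqrt\epsilon)^2}{q^2+1}\ge\frac{q^2-1-2\epsilon}{q^2-1}.
\]
Multiplied by $q^4-1$, the difference of the two sides equals
\[
 2\sqrt\epsilon\,q^3-(1-3\epsilon)q^2-2\sqrt\epsilon\,q+\lambda
 =\left(3\sqrt\epsilon\,q-1\right)^2\left(\lambda+\frac{2q}{9\sqrt\epsilon}\right)
 \ \ge0,
\]
where the factorization follows from \eqref{quad}.
\end{Proof}

Replacing $Y$ by $Y^\alpha$, which is again of the form \eqref{sde}, shows that
Theorem~\ref{main} holds with the same constant for the reward $(Y_\tau/M)^\alpha$,
$\alpha>0$. The next proposition covers a much larger class of rewards.

\begin{prop}\label{logconcave}
Let $Y$ be as in Proposition~\ref{ineq}. Let $U:(0,1]\to(0,\infty)$ be continuous and
nondecreasing, with $z\mapsto\log U(e^z)$ concave. Set
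\[
 G_U(x):=E\left[U\left(\frac1{x\vee M}\right)\right],\qquad
 V_U(x):=\sup_\tau E\left[U\left(\frac{Y_\tau}{x\vee M}\right)\right].
\]
If $V_U(y)=G_U(y)$ for some $y\in[1,\infty)$, then $V_U(x)\le2G_U(x)$ for all
$x\in[1,y]$. Consequently, in every model \eqref{sde} some take-profit rule has
guarantee at least $1/2$ for the reward $U$.
\end{prop}

\begin{Proof}
Let $U_x:=U(1/(x\vee M))$ and $\Delta_x(\tau):=U(Y_\tau/(x\vee M))-U_x$. Fix $\tau$
and $z\in[1,\infty]$, and let $T_z:=\inf\{t:Y_t>z\}\wedge T$. Let
$\tau':=\tau\wedge T_z$ if $Y_{\tau\wedge T_z}\ge1$, and $\tau':=T_z$ otherwise. On
$\{M>z\}$ we have $Y_{\tau'}\ge1$, hence $\Delta_y(\tau')\ge0$. On $\{M\le z\}$ we
have $\Delta_y(\tau')\ge\Delta_y(\tau)^+-U_y$. Since $E[\Delta_y(\tau')]\le0$ by
assumption, we find
\[
 E\left[\Delta_y(\tau)^+\one_{\{M\le z\}}\right]
 \le E\left[U_y\one_{\{M\le z\}}\right].
\]
The ratio $U_x/U_y$ is a continuous nonincreasing function of $M$, hence a positive
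combination of the indicators $\one_{\{M\le z\}}$. Therefore
$E[\Delta_y(\tau)^+U_x/U_y]\le G_U(x)$. Finally
$\Delta_x(\tau)\le\Delta_y(\tau)^+U_x/U_y$. This follows from log-concavity when
$Y_\tau\ge1$, and from monotonicity when $Y_\tau<1$. Thus
$V_U(x)-G_U(x)\le G_U(x)$.

In the model \eqref{sde} the proof of Lemma~\ref{basic} applies to the bounded reward
$U$ on $\{x<\infty\}$. We take for $A$ the closure of the set of all $(t,x,j)$ such
that $(t,y,j)$ is in the stopping set for some $y\ge x$. Its nonempty sections are
closed intervals starting at $1$, and $G_U\ge V_U/2$ on $A$ by continuity.
\end{Proof}

The constant $2$ in this inequality cannot be lowered. To see this, take
$U(r)=\min(1,(2r)^\alpha)$, and let $Y$ jump once, from $1$ to $4$ with probability
$\pi<1/2$ and to $1/2$ otherwise. Then $V_U(2)=G_U(2)$ and $V_U(1)=1$, while
$G_U(1)=1-\pi+\pi2^{-\alpha}$ is arbitrarily close to $1/2$.

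\medskip

We return to the model \eqref{sde} and consider the regret problem. Let $b_1^-(t,j)$
and $b_2^-(t,j)$ be the smallest and the largest $x\in[1,\infty]$ such that
$(t,x,j)\in D^-$, the band being empty if there is none. A \emph{gap} at $(t,j)$ is a
maximal open interval of drawdowns between these two values on which $R^-<1$. Its
\emph{depth} is the supremum of $G^-/V^--1$ over this interval.

\begin{theorem}\label{band}
In every model \eqref{sde} and for every $(t,j)$, the depths of all gaps add up to at
most $1$. The band rule with selling set $A=\{b^-_1(t,j)\le x\le b^-_2(t,j)\}$
satisfies
\[
 J^-(t,x,j;\tau_A)\le2\,V^-(t,x,j),\qquad t\in[0,T],\ x\ge1,\ j\in\M.
\]
\end{theorem}

\begin{Proof}
Fix $(t,j)$, let $M=\hat Y_{T-t}$, and write $G(x)$ and $V(x)$ for $G^-(t,x,j)$ and
$V^-(t,x,j)$. The function
\[
 e(x):=\frac{xP_j(M\le x)}{G(x)}=\frac{P_j(M\le x)}{E_j[1\vee(M/x)]}
\]
is nondecreasing with values in $[0,1]$, and we set $e(\infty):=1$. For
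$x_1\le x\le x_2<\infty$ we have
\begin{align*}
 G(x)&\le E_j\left[M\one_{\{M>x_1\}}\right]+xP_j(M\le x_2)\\
 &=(1-e(x_1))G(x_1)+e(x_2)\frac{x}{x_2}G(x_2).
\end{align*}
On the other hand, $V(x)$ is nondecreasing and $V(x)/x$ is nonincreasing, because
$x\vee M$ has these two properties. Dividing by $V(x)$ we obtain
\[
 \frac1{R^-(t,x,j)}\le\frac{1-e(x_1)}{R^-(t,x_1,j)}+\frac{e(x_2)}{R^-(t,x_2,j)},
\]
and this extends to $x_2=\infty$ by continuity. The depth of a gap $(x_1,x_2)$ is
therefore at most $e(x_2)-e(x_1)$, and these increments add up to at most $1$. In
particular $R^-\ge1/2$ on $A$. The set $A$ is closed because $D^-$ is compact, and we
conclude by Lemma~\ref{basic}.
\end{Proof}

\section{Approximation lemmas}\label{s4}

Our examples are built from prices that have no volatility and switch regime at
deterministic dates. A \emph{skeleton} consists of a step $h>0$, a discrete-time
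Markov chain $(\alpha_k)_{k\ge0}$ on a finite set with fixed initial state
$\alpha_0$, and a real function $\nu$ on this set with $\nu(\alpha_0)<0$. Its price
and filtration are
\[
 y(u):=\exp\left(\int_0^u\nu(\alpha_{\lfloor r/h\rfloor})\,dr\right),\qquad
 \mathcal H_u:=\sigma(\alpha_k\ :\ kh\le u).
\]
For a horizon $s\in(h,T]$, the payoff of a sale at time $u$ is
$(y(u)/(x\vee\max_{[0,s]}y))^{\pm1}$. We denote by $g^\pm(s,x)$ the expected payoff
of an immediate sale, and by $c^\pm(s,x)$ the optimal expected payoff over stopping
times in $[h,s]$. Before time $h$ the price decreases and no information arrives, so
the value of the skeleton is the better of $g^\pm$ and $c^\pm$.

We turn a skeleton into a model by running it on an Erlang clock, a device used by
Carr~\cite{carr} for the maturity of an option. Let $N$ be a Poisson process with
rate $n/h$, $n\ge3$, such that $N$, $B$ and $\alpha$ are independent. The
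\emph{$n$-th model} is given by
\[
 \beta_t:=(\alpha_{\lfloor N_t/n\rfloor},\,N_t\bmod n),\qquad
 \sigma:=\frac1n,\qquad \mu(a,i):=\nu(a)+\frac1{2n^2}.
\]
We let $j_0:=(\alpha_0,0)$ and
\[
 \theta_t:=\frac{hN_t}{n},\qquad
 \delta_n:=\sup_{t\le T}\left(|\theta_t-t|+\frac{|B_t|}{n}\right).
\]
By Doob's inequality $\delta_n\to0$ in probability and its exponential moments are
bounded, so that $E[e^{C\delta_n}]\to1$ for every $C$. Below, $C$ denotes constants
that do not depend on $n$.

\begin{lemma}\label{coupling}
Consider the $n$-th model started at $j_0$, with horizon $s\in(h,T]$.
\begin{enumerate}[i)]
\item If $\tau\le s$ is a stopping time of the model then, given $(N,B)$, the time
$\rho:=\theta_\tau\wedge s$ is a stopping time of the skeleton.
\item If $\rho\le s$ is a stopping time of the skeleton, then
$\tau:=\inf\{t:\theta_t\ge\rho\}\wedge s$ is a stopping time of the model.
\end{enumerate}
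In both cases the ratio of the payoff of $\tau$ to that of $\rho$ lies in
$[e^{-C\delta_n},e^{C\delta_n}]$. Consequently $G^\pm(T-s,x,j_0)$ converges to
$g^\pm(s,x)$ and $V^\pm(T-s,x,j_0)$ converges to the value of the skeleton, uniformly
in $s$ and in bounded $x$. The same holds, uniformly in $i$, when the model starts at
$(\alpha_0,i)$ and is compared with the skeleton whose first period is shortened by
$hi/n$.
\end{lemma}

\begin{Proof}
Given $(N,B)$, the information available at time $t$ is $\mathcal H_{\theta_t}$,
which proves $(i)$ and $(ii)$. In both cases $|\tau-\rho|\le\delta_n$. Next,
\[
 \log Y_t-\log y(t)=\int_0^t\left(\nu(\alpha_{\lfloor\theta_r/h\rfloor})
 -\nu(\alpha_{\lfloor r/h\rfloor})\right)dr+\frac{B_t}{n},
\]
and the integrand vanishes unless $r$ is within $\delta_n$ of a multiple of $h$.
Hence $|\log Y_t-\log y(u)|\le C(\delta_n+|t-u|)$ for $t,u\le T$, which gives the
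bound on the ratio. The convergence follows because the payoffs of the skeleton are
bounded. For the last statement we shift $\theta$ by $hi/n$.
\end{Proof}

Convergence of the value functions does not by itself place a point in the stopping
set. For this we need the following nondegeneracy argument, of the kind that is usual
for obstacle problems.

\begin{lemma}\label{strict}
Let $p\in\{1,-1\}$ be the sign of the problem, and let
$K\subset(h,T]\times[1,\infty)$ be a compact set on which $p(g^p-c^p)>0$. Then for
all large $n$ we have $(T-s,x,j_0)\in D^p$ for every $(s,x)\in K$.
\end{lemma}

\begin{Proof}
Fix $(s,x)\in K$. All estimates will be uniform on $K$. For $\eta\in(0,h/2)$ let
\[
 \phi_t:=t+\theta_t+\frac{B_t^2}{n^2},\qquad
 \rho:=\inf\{t:\phi_t\ge\eta\}\le\eta.
\]
Up to time $\rho$ the regime has the form $(\alpha_0,i)$ with $hi/n\le\eta+h/n$, and
the drawdown is within $C\sqrt\eta$ of $x$. The quantities $g^p$ and $c^p$ depend
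continuously on the horizon, the drawdown and the length of the first period. We can
therefore fix $\eta$ so small that, for large $n$, an immediate sale is optimal in
the skeleton at all these states. In the notation of the proof of Lemma~\ref{basic},
Lemma~\ref{coupling} then yields deterministic numbers $\varepsilon_n\to0$ such that
\begin{equation}\label{close}
 |V_\rho-G_\rho|\le\varepsilon_n,\qquad\mbox{and}\qquad
 G_t\ge1/C,\quad t\le\rho.
\end{equation}

We have $G_t=Y_t^pF_t$ with $F_t:=E[(x\vee\hat Y_s)^{-p}\mid\F_t]$. Let
$W_t:=\exp(pB_t/n-t/(2n^2))$. By the Girsanov theorem, weighting by $W_u/W_t$ adds
the drift $p/n$ to $B$ on $[t,u]$, which moves $\log Y$ by at most $(u-t)/n^2$. Hence
\[
 e^{-(u-t)/n^2}W_tF_t\le E[W_uF_u\mid\F_t]\le e^{(u-t)/n^2}W_tF_t,
 \qquad t\le u\le s.
\]
This shows that $pL$ is a supermartingale, where $L_t:=e^{-pt/n^2}W_tF_t$. For
$t\le\rho$ we have $L_t=e^{p\gamma_nt}G_t$ with $\gamma_n\to|\nu(\alpha_0)|>0$, so
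that $p(L_t-G_t)\ge t/C$ by \eqref{close}. Thus for every stopping time $\tau\le s$,
\[
 pE[G_{\tau\wedge\rho}]\le pG_0-C^{-1}E[\tau\wedge\rho].
\]
Moreover $\phi_t-(2+n^{-2})t$ is a martingale, hence
$\eta P(\tau\ge\rho)\le E[\phi_{\tau\wedge\rho}]\le3E[\tau\wedge\rho]$. Since $pV$ is
a supermartingale that dominates $pG$, we conclude from \eqref{close} that
\[
 pE[G_\tau]\le pE[G_{\tau\wedge\rho}]+\varepsilon_nP(\tau\ge\rho)
 \le pG_0-\left(\frac1C-\frac{3\varepsilon_n}{\eta}\right)E[\tau\wedge\rho]
 \le pG_0
\]
for large $n$. Therefore an immediate sale is optimal.
\end{Proof}

A \emph{discrete price} is a sequence $P_k=r(\xi_1)\cdots r(\xi_k)$, $0\le k\le\ell$,
where $\xi$ is a finite Markov chain with fixed initial state and $r>0$. Every finite
tree of positive prices with $P_0=1$ has this form. The last lemma embeds it in a
skeleton by inserting a dip between consecutive dates.

\begin{lemma}\label{dips}
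For every discrete price there is a skeleton with $h=T/(2\ell)$ such that
$\max_{[0,T]}y=\max_kP_k$ and $y(2kh)=P_k$, and such that for
$u\in[(2k-1)h,(2k+1)h)\cap[0,T]$ we have $y(u)\le P_k$ and
$\mathcal H_u=\sigma(\xi_0,\ldots,\xi_k)$. In particular $g^\pm(T,x)$ is the payoff
of selling the discrete price at date $0$, and $c^\pm(T,x)$ is its optimal payoff
over the dates $k\ge1$.
\end{lemma}

\begin{Proof}
Choose $\Lambda>\max(1,1/\min r)$. Let $\alpha_{2k}:=(\xi_k,\downarrow)$ and
$\alpha_{2k+1}:=(\xi_{k+1},\uparrow)$, and define $\nu$ by
$e^{h\nu(\xi,\downarrow)}=1/\Lambda$ and $e^{h\nu(\xi,\uparrow)}=\Lambda r(\xi)$.
While $\xi_k$ is the last observed state, the price rises to $P_k$ and then falls,
so that among these times it is best to sell at $2kh$.
\end{Proof}

\section{Sharpness and shape of the stopping sets}\label{s5}

\begin{theorem}\label{sharp}
Let $T>0$ and $\delta>0$. For each of the following statements there is a model
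\eqref{sde} in which it holds.
\begin{enumerate}[i)]
\item In the ratio problem, every take-profit rule whose selling set contains $D^+$
has guarantee at most $1/\lambda+\delta$.
\item In the ratio problem, every take-profit rule has guarantee at most
$1/\sqrt\lambda+\delta$.
\item In the regret problem, every band rule whose selling set contains $D^-$ has
guarantee at most $1/2+\delta$.
\item In the regret problem, for some regime $j_0$ we have
$V^-(0,1,j_0)\le1+\delta$, while $J^-(0,1,j_0;\tau_A)\ge1/\delta$ for every trailing
stop $\tau_A$.
\end{enumerate}
\end{theorem}

\begin{Proof}
In each case we give a discrete price, embed it by Lemma~\ref{dips}, and take the
$n$-th model for large $n$. We drop the argument $T$ and the sign from $g$ and $c$.

\smallskip\noindent
$(i)$ Let $s_*:=1+1/\sqrt3$, and define a martingale $Z$ as follows. We have $Z_0=1$,
and $Z_1=2/3$ with probability $1/s_*$, while $Z_1=s_*$ otherwise. In the second case
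$Z$ stays constant. In the first case it climbs a finite ladder
$s_*=z_0<z_1<\cdots<z_L$, and at each step it either reaches the next rung or is
absorbed at $0$. Given $Z_1=2/3$, the rung $z_i$ is reached with probability
$2/(3z_i)$. Let $w:=1\wedge(s_*/\max Z)$. As the ladder fills $[s_*,\infty)$,
\[
 E[w\mid Z_1=2/3]\longrightarrow1-\int_{s_*}^\infty\frac{s_*}{z^2}\,\frac2{3z}\,dz
 =1-\frac1{3s_*}.
\]
Since $w=1$ when $Z_1=s_*$, and $1/(3s_*^2)=1-\sqrt3/2$, we find
\[
 E[w]\longrightarrow\frac{\sqrt3}2,\qquad
 E[(Z_1-1)w]\longrightarrow\frac13\left(1-\frac{\sqrt3}{2}\right),\qquad
 \frac{E[Z_1w]}{E[w]}\longrightarrow\lambda.
\]
For $\vartheta\in[\lambda^{-1/2},1)$ and $\kappa>0$ we set $P_0:=1$ and
$P_k:=\vartheta Z_k+\kappa$, $k\ge1$. Let $x:=\vartheta s_*>1$, let $y$ exceed all
values of $P$, and let $c_1(x)$ be the payoff of selling at date $1$. By choosing
first the ladder and then a small $\kappa$, we can make
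\begin{equation}\label{two}
 \frac{c_1(x)}{g(x)}\ \mbox{ arbitrarily close to }\ \vartheta\lambda,
 \qquad\mbox{with}\qquad \frac{c(y)}{g(y)}=\vartheta+\kappa<1.
\end{equation}
By Lemma~\ref{strict} we have $(0,y,j_0)\in D^+$ for large $n$. A take-profit rule
whose selling set contains $D^+$ then sells at once from $(0,x,j_0)$. Its guarantee
is at most $R^+(0,x,j_0)\le g(x)/c_1(x)+o(1)$, and we take $\vartheta$ close to $1$.

\smallskip\noindent
$(ii)$ Let $\gamma:=\lambda^{-1/2}+\delta$ and $\vartheta:=\lambda^{-1/2}$. By
\eqref{two} we can arrange that $g(x)<\gamma c_1(x)$ and $c(y)<\gamma g(y)$. Suppose
that for infinitely many $n$ some take-profit rule has guarantee at least $\gamma$.
Then $R^+\ge\gamma$ on its selling set, and hence on the closure of this set. Let
$\tau_x$ and $\tau_y$ be its selling times from $(0,x,j_0)$ and $(0,y,j_0)$. We have
$\tau_x\le\tau_y$ because $X^x\le X^y$.

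The event $\Omega_n:=\{\theta_{\tau_x}<h\}$ belongs to $\F_{\tau_x}$ and depends only
on $(N,B)$. On this event $\tau_x\le\tau':=\inf\{t:\theta_t\ge2h\}\wedge T$. Along
the process started at $x$ we therefore have
\[
 E[G_{\tau_x}\one_{\Omega_n}]\ge\gamma E[V_{\tau_x}\one_{\Omega_n}]
 \ge\gamma E[G_{\tau'}\one_{\Omega_n}].
\]
By Lemma~\ref{coupling} the left hand side is at most $g(x)P(\Omega_n)+o(1)$, and the
right hand side equals $\gamma c_1(x)P(\Omega_n)+o(1)$. Hence $P(\Omega_n)\to0$.
Outside $\Omega_n$ we have $\theta_{\tau_y}\ge h$, so Lemma~\ref{coupling} gives
$J^+(0,y,j_0;\tau_y)\le c(y)+o(1)$. For large $n$ this is less than
$\gamma V^+(0,y,j_0)$, a contradiction.

\smallskip\noindent
$(iii)$ Fix $\eta\in(0,1)$ and let $K$ be large. Let $P_1=K^3$ with probability
$1/K$, $P_1=1/K$ with probability $(1+\eta)/K$, and $P_1=K$ otherwise. If $P_1=1/K$,
then $P_2=K^{-4}$ with probability $1/K$ and $P_2=K^2$ otherwise. In the other two
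cases $P_2=P_1$.

Let $x=uK^2$ with $u>0$ fixed. On $\{P_1=1/K\}$, selling at date $1$ gives a
conditional regret equivalent to $(u\vee1)K^3$, while waiting gives at least $uK^5$.
The other two branches contribute $O(K)$ to $c$. Hence, as $K\to\infty$,
\[
 \frac{g(uK^2)}{K^2}\longrightarrow1+u,\qquad
 \frac{c(uK^2)}{K^2}\longrightarrow(1+\eta)(u\vee1).
\]
For large $K$ we thus have $g<c$ at $u=\eta/2$ and at $u=2/\eta$. By
Lemma~\ref{strict} both points belong to $D^-$ for large $n$. A band containing them
also contains the point $u=1$, at which $R^-$ is close to $(1+\eta)/2$. We take
$\eta<\delta$.

\smallskip\noindent
$(iv)$ Let $K$ be large. At date $1$ we have $P_1=1$ (scenario I) or $P_1=K^{-3}$
(scenario II), each with probability $1/2$. At date $2$ the chain enters a state
$\xi_*$ with $r(\xi_*)=1$, \emph{common to both scenarios}, with probability
$K^{-3/2}$ in I and $K^{-5/2}$ in II. Otherwise the price is multiplied by $K^4$ and
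stays constant. From $\xi_*$, with probability $1-K^{-2}$ the price is multiplied by
$K$ and stays constant. With probability $K^{-2}$ it is divided by $K$, and at date
$4$ it is multiplied by $K^4$ or by $K^{-3}$ with equal probabilities.

Conditionally on reaching $\xi_*$, the regrets are as follows. In scenario I the
drawdown is $1$, selling at $\xi_*$ costs at most $2K$, and any later sale costs at
least $K^2/2$. In scenario II the drawdown is $K^3$, selling at $\xi_*$ costs $K^3$,
and selling at date $3$ costs at most $2K^2$. Selling at date $2$, except at $\xi_*$
in scenario II where we wait for date $3$, has regret at most $1+2/\sqrt K$. By
Lemma~\ref{coupling}, $V^-(0,1,j_0)\le1+2/\sqrt K+o(1)$.

Now take any trailing stop in the $n$-th model and condition on $(N,B)$. By
Lemmas~\ref{coupling} and \ref{dips} it induces a discrete stopping time whose regret
is at most $e^{C\delta_n}$ times its own. Compare the two scenarios on their way
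through $\xi_*$. Their drifts differ only in the first rising period, where the drift
is smaller in II. Hence the drawdown is always at least as large in II as in I, and
at $\xi_*$ the regimes coincide. It follows that if the rule sells at $\xi_*$ in I,
then in II it sells at $\xi_*$ or earlier. There are three cases.
\begin{enumerate}[a)]
\item In some scenario it sells before date $2$. Then it misses the rise by $K^4$,
and the regret is at least $K/4$.
\item It sells at $\xi_*$ in II. Then the regret is at least $K^{-5/2}K^3/2$.
\item It sells after $\xi_*$ in I. Then the regret is at least $K^{-3/2}K^2/4$.
\end{enumerate}
Every trailing stop thus has regret at least $E[e^{-C\delta_n}]\sqrt K/4$. We choose
first $K$ and then $n$ large.
\end{Proof}

The example in $(i)$ also shows that $\lambda$ is best possible in
Proposition~\ref{ineq}, already for supermartingales.

\subsubsection*{Prescribed stopping sets}

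We finally show that the exact stopping sets obey no general rule of connectedness or
of monotonicity, either in the drawdown or in time.

\begin{theorem}\label{universal}
Let $K_0$ and $K_1$ be disjoint compact subsets of $[0,T)\times(1,\infty)$, and let
$p\in\{1,-1\}$ be the sign of either problem. There are a model \eqref{sde} and a
regime $j_0$ such that
\[
 K_0\times\{j_0\}\subset D^p\qquad\mbox{and}\qquad
 (K_1\times\{j_0\})\cap D^p=\emptyset.
\]
\end{theorem}

\begin{Proof}
In the variables $(s,x)=(T-t,x)$ both sets lie in a rectangle
$\mathcal R=[s_0,T]\times[x_0,L-1]$, with $s_0>0$ and $x_0>1$. Fix a rational
$\eta\in(0,s_0/4)$ and let $\kappa:=1/(8L)$. Let $\mathcal P$ be the set of
continuous nondecreasing functions $\pi:[4\eta,\infty)\to[1,L]$ with $\pi(4\eta)=1$
whose logarithm is piecewise linear with finitely many rational breakpoints. Set
\[
 f_\pi(s,x):=(1-\kappa)x^{-p}+\kappa\,(x\vee\pi(s))^{-p},\qquad \pi\in\mathcal P.
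\]

\smallskip\noindent
$(i)$ The linear span of these functions is dense in $C(\mathcal R)$. Indeed, let
$\varrho$ be a signed measure on $\mathcal R$ that annihilates them. It annihilates
$x^{-p}$, by taking $\pi\equiv1$, and hence all differences
$(x\vee\pi(s))^{-p}-x^{-p}$. Let $\pi$ tend boundedly to the function that equals $1$
before a rational time $s_1>4\eta$ and equals $a\in[1,L]$ from $s_1$ on. This gives
\[
 \int_1^a z^{-p-1}\varrho(\{s\ge s_1,\ x<z\})\,dz=0,\qquad a\in[1,L].
\]
Thus $\varrho(\{s\ge s_1,\ x<z\})=0$ for almost every $z\le L$, and $\varrho=0$. By
the Hahn--Banach theorem the span is dense. Consequently there are finitely many
$\pi_k\in\mathcal P$, signs $\varsigma_k$ and probability weights $q_k$ such that
\[
 f:=\sum_kq_k\varsigma_kf_{\pi_k}
\]
is negative on $K_0$ and positive on $K_1$.

\smallskip\noindent
$(ii)$ Define $u_-<1<u_+$ by $p(u_\pm^p-1)=\pm\varepsilon$, where $\varepsilon>0$ is
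so small that $u_->1/2$ and $u_+<x_0$. We build a price that is log-linear on each of
the following intervals. On $[0,\eta]$ it falls from $1$ to $u_-$. At time $\eta$ an
index $k$ is drawn with probability $q_k$ and revealed. On $[\eta,2\eta]$ the price
moves to $u_{\varsigma_k}$, and on $[2\eta,3\eta]$ it falls to $\kappa$. At time
$3\eta$ a coin is tossed. With probability $1-\kappa$ the price stays at $\kappa$.
With probability $\kappa$ it rises to $1$ on $[3\eta,4\eta]$ and then follows
$\pi_k$. This is a skeleton, whose step $h$ is a common divisor of all breakpoints.

For $(s,x)\in\mathcal R$ the quantity $x\vee\max_{[0,s]}y$ equals $x$ or
$x\vee\pi_k(s)$ according to the coin, so it belongs to $[1,L]$. Given $k$, the best
selling time in $[\eta,3\eta)$ is $2\eta$. Its expected payoff is at least $1/(2L)$
when $p=1$, and at most $2L$ when $p=-1$. The expected payoff of a sale at or after
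$3\eta$ is at most $2\kappa=1/(4L)$ when $p=1$, and at least
$(1-\kappa)/\kappa\ge7L$ when $p=-1$. Hence $2\eta$ is optimal among all times not
smaller than $\eta$, and its advantage over an immediate sale is
\[
 \sum_kq_k\,p(u_{\varsigma_k}^p-1)f_{\pi_k}(s,x)=\varepsilon f(s,x).
\]
A sale in $[h,\eta)$ is strictly worse than an immediate sale. It follows that
$p(c^p-g^p)$ is negative on $K_0$ and positive on $K_1$. For large $n$,
Lemma~\ref{strict} gives $K_0\times\{j_0\}\subset D^p$, and Lemma~\ref{coupling}
gives $R^p(\cdot,\cdot,j_0)<1$ on $K_1$.
\end{Proof}

\begin{remark}\label{gap}
Proposition~3.2 of \cite{lp} states, for arbitrary real drifts, that
$(t,x,j)\in D^-$ implies $(t,y,j)\in D^-$ for all $y\ge x$.
Theorem~\ref{universal} with $K_0=\{(0,2)\}$ and $K_1=\{(0,3)\}$ shows that this
fails in general. The proof in \cite{lp} passes from a nonnegative lower right
derivative of $V^--G^-$ at a point of $D^-$ to a right neighborhood contained in
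$D^-$, but a nonpositive function can leave $0$ with zero slope. Our examples have
drifts of both signs, so they do not contradict the statements of \cite{lp} on
nonnegative drifts. Theorem~\ref{band} is a substitute for that proposition which
holds in all models.
\end{remark}

\end{document}
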